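\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}
\newtheorem{defi}[theor]{Definition}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{rem}[theor]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fbar}{\overline{\F}_p}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wt}{\mathrm{wt}}

\begin{document}

\begin{center}
{\Large Smallest universal sampling sets in finite vector spaces}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine how many values are needed to identify an arbitrary linear combination of $t$ characters of $\F_p^r$, for primes $p\geq Ct^{2+\epsilon}$. The smallest universal sampling sets have size $\Theta(t+r\log(2t))$, and random sets attain this size. Sparsity and dimension thus contribute almost additively, whereas earlier bounds were at least of order $rt$. If $t$ and $\log(p)/\log(t)$ tend to infinity and the second term dominates, the smallest size is $(1+o(1))r\log_2(t)$. With a number of samples of the same order, almost half of the values may be corrupted.
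\end{abstract}

\section{Introduction}

One of the first results of compressive sensing says that a linear combination of $t$ characters of $\Z/p\Z$, with $p$ prime, is determined by any $2t$ of its values \cite{crt,tao}. This follows from Chebotarev's theorem that all minors of the Fourier matrix of prime order are non-zero. A subset of a finite abelian group which determines all linear combinations of $t$ characters is called a \emph{universal sampling set}.

For the vector spaces $\F_p^r$ with $r\geq2$ Chebotarev's theorem fails, and the sampling points have to be chosen with care. Morotti \cite{mor} used unions of subspaces to construct universal sampling sets of size $O(pt^2r^2)$, together with reconstruction algorithms. Sizes which are nearly linear in $t$ have been obtained from lossless condensers for $p=2$ \cite{ci}, from hyperbolic crosses for fixed $r$ \cite{dkp,sauer}, and from the restricted isometry property of random sets \cite{bik}. All these bounds are at least of order $rt$. This looks unavoidable, since the unknown frequencies have $rt$ coordinates. It is in fact unavoidable if the frequencies vary continuously, and stable reconstruction needs $\Omega(t\log(p^r/t))$ samples \cite[Chapter 11]{fr}.

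We show that exact reconstruction on $\F_p^r$ behaves differently. As soon as $p$ is somewhat larger than $t^2$, the smallest size of a universal sampling set is
\[\Theta(t+r\log(2t)).\]
In particular $O(t)$ samples suffice, as in the cyclic case, in all dimensions up to $t/\log(t)$. The lower bound comes from two elementary obstructions, linear algebra and products of binomials. The content of the theorem is that, up to a constant factor, there are no others.

The closest earlier results concern reconstruction from projections. If $f$ has fewer than $p$ non-zero Fourier coefficients and these are \emph{rational}, then $f(x)=0$ holds exactly when the whole projection of $\widehat f$ under $y\mapsto\ip{y}{x}$ vanishes. Matou\v{s}ek, P\v{r}\'iv\v{e}tiv\'y and \v{S}kovro\v{n} \cite{mps} proved that $O(\log(t)\log\log(t))$ generic projections determine $t$ points of the real plane. Their method has been extended to list recovery over sufficiently large prime fields \cite{hs} and to point sets in $\R^r$ \cite{ls}. For complex coefficients a sample is only one linear condition instead of a whole projection, and $f$ can vanish at points where no two frequencies collide. We will replace collisions by the components of an algebraic set in characteristic $p$. From \cite{mps} we take the idea of connecting a coloured graph with few colours, and from \cite{bcdz} the use of a Brascamp--Lieb inequality to bound collisions.

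Our sampling sets are random, and we do not give a fast reconstruction algorithm for them. The result is about the number of samples needed for uniqueness.

\section{Notation}

Let $p$ be a prime, $r\geq1$ and $\omega:=e^{2\pi i/p}$. For $y\in\F_p^r$ let $\chi_y(x):=\omega^{\ip{y}{x}}$, where $\ip{y}{x}$ is the standard bilinear form. A function $f:\F_p^r\to\C$ is \emph{$T$-sparse} if it is a linear combination of at most $T$ of the characters $\chi_y$.

For $t\geq1$ let $U(p,r,t)$ be the smallest size of a set $\Gamma\subseteq\F_p^r$ such that distinct $t$-sparse functions have distinct restrictions to $\Gamma$. An equivalent condition is that no non-zero $2t$-sparse function vanishes on $\Gamma$.

We write $K\leq V$ if $K$ is a subspace of $V$. For a non-empty set $S\subseteq\F_p^r$ let $\dim(S)$ be the dimension of its affine span. The \emph{$K$-classes} of $S$ are its non-empty intersections with the cosets of $K$. Logarithms and entropies are taken in base $2$.

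\section{Sizes of sampling sets}

The following table compares known upper bounds on $U(p,r,t)$, for $t\geq2$, with the one proved here.

\vspace{6pt}
\noindent
\begin{tabular}{|l|l|l|l|l|}
\hline
&Primes&Sampling set&Explicit&Stable\\
\hline
\cite{mor}&all&$O(pt^2r^2)$&yes&yes\\
\hline
\cite{ci}&$p=2$&$t^{1+\epsilon}r^{O_\epsilon(1)}$&yes&yes\\
\hline
\cite{dkp,sauer}&all&$O_r(t\log(t)^{r-1})$&yes&--\\
\hline
\cite{bik}&all&$O(rt\log(t)\log(p))$&no&yes\\
\hline
Union bound&$p\geq Ct^{1+\epsilon}$&$O_\epsilon(rt)$&no&--\\
\hline
Theorem \ref{t1}&$p\geq Ct^{2+\epsilon}$&$O_\epsilon(t+r\log(t))$&no&--\\
\hline
\end{tabular}

\vspace{6pt}

The union bound works as follows. For $T=2t\leq p$, a non-zero $T$-sparse function vanishes on less than a fraction $T/p$ of $\F_p^r$ \cite{mesh}. So $T$ given characters are linearly dependent on $m\geq T$ random points with probability at most $2^m(T/p)^{m-T}$, and there are at most $p^{rT}$ choices for the characters. To go below $rt$ we have to avoid counting all of these choices.

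\begin{theor}\label{t1}
For every $\alpha>2$ and $\epsilon>0$ there exists $C$ such that, for all $r,t\geq1$ and all primes $p\geq Ct^\alpha$,
\[\max\{2t,\ r\lfloor\log(2t)\rfloor+1\}\leq U(p,r,t)\leq\left(\frac{\alpha}{\alpha-2}+\epsilon\right)r\log(2t)+Ct.\]
\end{theor}

In the theorem $r$ is arbitrary and $C$ does not depend on $p$, $r$ or $t$. For fixed $\alpha$ the two bounds differ by a bounded factor. Taking $\alpha$ large and $\epsilon$ small we also obtain
\[U(p,r,t)=(1+o(1))\,r\log(t)\]
whenever $t$, $\log(p)/\log(t)$ and $r\log(t)/t$ tend to infinity.

\section{Construction of the sampling sets}

We start with the two obstructions.

\begin{lemma}\label{lower}
If $2t\leq p$ then $U(p,r,t)\geq\max\{2t,\ r\lfloor\log(2t)\rfloor+1\}$.
\end{lemma}

\begin{proof}
On a set with fewer than $2t$ elements any $2t$ characters are linearly dependent. Now let $s:=\lfloor\log(2t)\rfloor$ and $|\Gamma|\leq rs$. Any $r$ points lie on an affine hyperplane, so $\Gamma$ is covered by $s$ hyperplanes $\ip{y_j}{x}=b_j$. Their union is the zero set of the $2^s$-sparse function $\prod_j(\chi_{y_j}-\omega^{b_j})$. As $s<p$, the union is a proper subset of $\F_p^r$, so this function is non-zero.
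\end{proof}

The upper bound is attained by independent uniformly distributed points. We will prove the following stronger statement.

\begin{theor}\label{t2}
For every $\alpha>2$ and $\epsilon>0$ there exists $C$ with the following property. Let $r,m\geq1$, $T\geq2$ and $p\geq CT^\alpha$, and choose $x_1,\ldots,x_m\in\F_p^r$ independently and uniformly. With probability at least $1-p^{-T}$, every non-zero $T$-sparse function $f$ satisfies
\[|\{i:f(x_i)=0\}|<\left(\frac{\alpha}{\alpha-2}+\epsilon\right)r\log(T)+CT+\epsilon m.\]
\end{theor}

The proof is given in Section \ref{sproof}.

\begin{proof}[Proof of Theorem \ref{t1}]
The lower bound is Lemma \ref{lower}. Let $A:=\alpha/(\alpha-2)$ and choose $0<\epsilon'<1$ with $(A+\epsilon')/(1-\epsilon')\leq A+\epsilon$. Apply Theorem \ref{t2} with $\epsilon'$ and $T=2t$, and let $C'$ be its constant. For
\[m:=\left\lceil\frac{(A+\epsilon')r\log(T)+C'T}{1-\epsilon'}\right\rceil\]
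it shows that, with positive probability, no non-zero $2t$-sparse function vanishes on $\{x_1,\ldots,x_m\}$.
\end{proof}

\begin{rem}
Let $0<\epsilon<1/2$, $p\geq Ct^\alpha$ and $m\geq C(t+r\log(2t))$, with $C=C(\alpha,\epsilon)$ large. By Theorem \ref{t2}, with probability at least $1-p^{-2t}$ any two distinct $t$-sparse functions agree in fewer than $2\epsilon m$ samples. Every $t$-sparse function is then still determined if up to $(1/2-\epsilon)m$ of its sampled values are changed arbitrarily.
\end{rem}

\section{Preliminaries to the upper bound}

The proofs of Chebotarev's theorem in \cite{frenkel,tao} work at the prime $1-\omega$ of $\Z[\omega]$. We will reduce modulo a high power of this prime. For $1\leq n<p$ let
\[R_n:=\F_p[\lambda]/(\lambda^n),\qquad E(u):=\sum_{a=0}^{n-1}\frac{u^a\lambda^a}{a!}.\]
Here $u$ may lie in any extension field of $\F_p$. Modulo $\lambda^n$ we have $E(u+u')=E(u)E(u')$, and $E(u)$ is a unit. For $b\in R_n$ let $v(b)$ be the largest $j\leq n$ with $b\in\lambda^jR_n$.

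\begin{defi}
Let $S\subseteq\F_p^r$ be non-empty. A vector $c\in R_n^S$ is \emph{primitive} if $v(c_y)=0$ for some $y\in S$. For $Q\subseteq S$ and $x\in\Fbar^{\,r}$ let
\[F_{c,Q}(x):=\sum_{y\in Q}c_yE(\ip{y}{x})\in\Fbar[\lambda]/(\lambda^n).\]
We call $x$ a \emph{zero} of $c$ if $F_{c,S}(x)=0$, and we write $Z(c)\subseteq\Fbar^{\,r}$ for the set of zeros.
\end{defi}

The coefficient of $\lambda^a$ in $F_{c,S}(x)$ is a polynomial in $x$ of degree at most $a$. So $Z(c)$ is an algebraic set defined by polynomials of degree less than $n$.

\begin{rem}\label{restrict}
Let $Q\subseteq S$ be non-empty, $v_0:=\min_{y\in Q}v(c_y)$ and $1\leq s\leq n-v_0$. Then $(\lambda^{-v_0}c_y)_{y\in Q}$ defines a primitive vector in $R_s^Q$. Every $x$ with $F_{c,Q}(x)\equiv0\bmod\lambda^{v_0+s}$ is a zero of this vector.
\end{rem}

\begin{lemma}\label{reduce}
Let $f$ be a non-zero linear combination of the characters $\chi_y$ with $y\in S$, and let $1\leq n<p$. Then there exists a primitive $c\in R_n^S$ such that every zero of $f$ is a zero of $c$.
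\end{lemma}

\begin{proof}
The equations $\sum_{y\in S}b_y\omega^{\ip{y}{x}}=0$, where $x$ runs through the zeros of $f$, have a non-zero solution over $\C$. So they have one over $\Q(\omega)$, and then over $\Z[\omega]$. After dividing by a power of $1-\omega$ we can assume that some $b_y$ is not divisible by $1-\omega$.

The minimal polynomial of $\omega$ is congruent to $(X-1)^{p-1}$ modulo $p$, and $n\leq p-1$. Hence $\omega\mapsto E(1)$ defines a ring homomorphism $\Z[\omega]\to R_n$, which sends $\omega^u$ to $E(u)$. Its composition with reduction modulo $\lambda$ has kernel $(1-\omega)$. So the image $c$ of $b$ is as required.
\end{proof}

The next lemma says that zeros on components of large codimension are rare, while on a component of small codimension the sum splits into vanishing subsums along a small subspace. Part (i) is a Wronskian argument, of the kind used for vanishing sums in function fields \cite{bm}.

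\begin{lemma}\label{structure}
Let $c\in R_n^S$ be primitive and assume that $\Delta:=\binom{|S|}{2}<n<p$.
\begin{enumerate}
\item[(i)] Let $Y$ be an irreducible component of $Z(c)$ of codimension $k$. Then $k\geq1$, and there exists $K\leq\F_p^r$ with $\dim(K)\leq k$ such that
\[F_{c,Q}(x)\equiv0\bmod\lambda^{n-\Delta}\]
for every $K$-class $Q$ of $S$ and every $x\in Y$.
\item[(ii)] The components of codimension $k$ together contain at most $n^kp^{r-k}$ points of $\F_p^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\mathcal F$ be the function field of $Y$ and let $\xi\in\mathcal F^r$ be the vector of coordinate functions. As $\Fbar$ is perfect, the derivations of $\mathcal F$ over $\Fbar$ form an $\mathcal F$-vector space of dimension $r-k$. Each derivation $\partial$ is determined by $\partial\xi\in\mathcal F^r$. Define
\[K:=\{y\in\F_p^r:\ip{y}{\partial\xi}=0\mbox{ for all }\partial\}.\]
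Vectors of $\F_p^r$ which are independent over $\F_p$ remain independent over $\mathcal F$, so $\dim(K)\leq k$.

Let $Q_1,\ldots,Q_M$ be the $K$-classes of $S$. For each $\partial$ the function $y\mapsto\ip{y}{\partial\xi}$ takes a constant value $u_j$ on $Q_j$. For $j\neq j'$ the equation $u_j=u_{j'}$ defines a proper subspace of the space of derivations. Since $\mathcal F$ is infinite, we can fix $\partial$ such that $u_1,\ldots,u_M$ are distinct.

Extend $\partial$ by $\partial\lambda=0$ and let $G_j:=\sum_{y\in Q_j}c_yE(\ip{y}{\xi})$ in $\mathcal F[\lambda]/(\lambda^n)$. In this ring $\partial E(u)=\lambda(\partial u)E(u)$. Hence
\[\sum_jG_j=0,\qquad\partial G_j=\lambda u_jG_j.\]
It follows that $\partial^aG_j=P_{a,j}G_j$, where the polynomials $P_{a,j}\in\mathcal F[\lambda]$ are given by
\[P_{0,j}=1,\qquad P_{a+1,j}=\partial P_{a,j}+\lambda u_jP_{a,j}.\]
The degree of $P_{a,j}$ is at most $a$ and its coefficient of $\lambda^a$ is $u_j^a$. Let $D$ be the determinant of $(P_{a,j})_{0\leq a<M,\,1\leq j\leq M}$. The coefficient of $\lambda^{\binom M2}$ in $D$ is the Vandermonde determinant of the $u_j$, which is non-zero. So in $\mathcal F[\lambda]/(\lambda^n)$ the element $D$ is a unit times $\lambda^d$, for some $d\leq\Delta$.

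We have $\sum_jP_{a,j}G_j=0$ for all $a$. Multiplying by the adjugate matrix gives $DG_j=0$, and so $G_j\equiv0\bmod\lambda^{n-\Delta}$. This is the stated congruence on $Y$. If $k=0$, all classes would be single points, and the congruence would contradict primitivity.

(ii) This is a standard use of B\'ezout's inequality, see \cite{heintz}. For an algebraic set $X$ and $d\geq1$ let $\wt_d(X):=\sum_Y\deg(Y)d^{\dim(Y)}$, where $Y$ runs through the components of $X$. A polynomial of degree at most $d$ either vanishes on $Y$, or cuts it in components of dimension $\dim(Y)-1$ and total degree at most $d\deg(Y)$. So adding an equation of degree at most $d$ does not increase $\wt_d$.

In particular $\wt_n(Z(c))\leq n^r$, and the components of codimension $k$ have total degree at most $n^k$. Intersecting such a component $Y$ with the $r$ equations of degree $p$ which define $\F_p^r$ gives $|Y\cap\F_p^r|\leq\wt_p(Y)=\deg(Y)p^{r-k}$.
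\end{proof}

In the situation of the lemma and for $x\in\F_p^r$, let $k_c(x)$ be the smallest codimension of a component of $Z(c)$ containing $x$. If $x\notin Z(c)$ let $k_c(x):=0$.

We also need the entropic form of the discrete Brascamp--Lieb inequality of \cite{cdksy}, as stated and proved in \cite[Theorem 1.8]{bcdz}. Let $\pi_i$ be finitely many linear maps defined on a finite vector space $V$, and let $s_i\geq0$. If $\dim(W)\leq\sum_is_i\dim(\pi_i(W))$ for every $W\leq V$, then $H(X)\leq\sum_is_iH(\pi_i(X))$ for every random variable $X$ with values in $V$.

\begin{lemma}\label{bl}
Let $V$ be a finite vector space, $K_1,\ldots,K_N\leq V$ and $\mu>0$. Assume that $\sum_i\dim(K_i\cap W)\leq\mu\dim(W)$ for every $W\leq V$. Let $P\subseteq V$ be non-empty, and for $y\in P$ let $d(y)$ be the number of $i$ such that $y+K_i$ contains another point of $P$. Then
\[\sum_{y\in P}d(y)\leq\mu|P|\log|P|.\]
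\end{lemma}

\begin{proof}
Let $X$ be uniform on $P$ and let $\pi_i:V\to V/K_i$ be the projection. We have $\sum_iH(X\mid\pi_i(X))\leq\mu H(X)$. This is clear if $\mu\geq N$, and otherwise it is the inequality above with $s_i=1/(N-\mu)$. The lemma follows because $H(X\mid\pi_i(X))$ is the average of $\log|(y+K_i)\cap P|$ over $y\in P$.
\end{proof}

\section{Proof of the upper bound}\label{sproof}

We will now prove Theorem \ref{t2}. If some sparse function has too many zeros among the $x_i$, we will pass to an extremal set $S$ of frequencies. We will show that the codimensions at its zeros have a large sum $g$, and that $S$ has a description whose length is bounded in terms of $g$. A union bound over these descriptions will finish the proof.

Let $\eta:=1-2/\alpha$. Fix $0<\delta\leq\min\{\epsilon,1/32,\eta/12\}$ so small that
\begin{equation}\label{delta}
\frac{1}{(1-\delta)(\eta-11\delta)}+\delta\leq\frac1\eta+\epsilon,
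\end{equation}
and define
\begin{align*}
\gamma&:=\eta-\delta,&L&:=\lceil\delta^2\log(T)\rceil,\\
\mu&:=\frac{r+3T/L}{(1-\delta)(\eta-11\delta)},&B&:=\delta m+\delta r\log(T)+T/\delta.
\end{align*}
All sets of frequencies in this section are non-empty and have at most $T$ elements. For such a set $S$ let $\ell(S)$ be the least integer $\ell\geq0$ with $(1-\delta)^\ell\dim(S)<1$, and let
\[n(S):=L\,(\ell(S)+1)\,|S|^2.\]
Then $n(S)\leq6\delta^{-1}T^2\log(T)^2$, while $p^{1-\gamma}\geq C^\delta T^{2+2\delta}$ for $C\geq1$. Taking $C$ large in terms of $\delta$, we can therefore assume that
\begin{equation}\label{large}
n(S)\leq\tfrac12p^{1-\gamma},\qquad2T^2\leq p,\qquad4\leq p^{\delta^2}.
\end{equation}
In particular $n(S)<p$. Since $\delta B=\delta^2m+\delta^2r\log(T)+T$, we also have
\begin{equation}\label{budget}
T4^m\leq p^{\delta B},\qquad\delta^2r\log(T)+T\leq\delta B.
\end{equation}

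\begin{defi}
Let $z(S)$ be the maximum of $|\{i:x_i\in Z(c)\}|$ over all primitive $c\in R_{n(S)}^S$, and let
\[\Phi(S):=z(S)-\mu\log|S|-3|S|.\]
\end{defi}

Our aim is to show that with high probability $\Phi(S)<B$ for all $S$. We first need a rough bound for very small sets.

\begin{lemma}\label{small}
With probability at least $1-p^{-2T}$ the following holds. For every $Q\subseteq\F_p^r$ with $1\leq|Q|<L$ and every primitive $c\in R_{|Q|}^Q$, fewer than $B/4$ indices $i$ satisfy $x_i\in Z(c)$.
\end{lemma}

\begin{proof}
Fix $Q$ and $c$, and let $s:=|Q|$. For $a<s$ the coefficient of $\lambda^a$ in $F_{c,Q}(x)$ has the homogeneous part
\[\frac1{a!}\sum_{y\in Q}c_y(0)\ip{y}{x}^a\]
in degree $a$. The linear forms $\ip{y}{x}$ are distinct and some $c_y(0)$ is non-zero. By the Vandermonde determinant, one of these $s$ polynomials is non-zero. So $Z(c)$ lies in the zero set of a non-zero polynomial of degree less than $s$, and it contains $x_i$ with probability at most $s/p\leq p^{-1/2}$. The probability that it contains $x_i$ for at least $B/4$ indices is at most $2^mp^{-B/8}$.

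As $s\leq\delta^2\log(T)$, we have $s^2\leq T$. By \eqref{budget} there are at most $p^{rs+s^2}\leq p^{\delta B}$ pairs $(Q,c)$ for each $s$. The total probability of failure is at most
\[T2^mp^{\delta B-B/8}\leq p^{(2\delta-1/8)B}\leq p^{-2\delta B}\leq p^{-2T}.\qedhere\]
\end{proof}

For larger sets we cannot afford to count coefficient vectors, so we will let a few samples select them. Fix an ordering of each set $R_{n(S)}^S$. For $J\subseteq\{1,\ldots,m\}$ let $c(S,J)$ be the first primitive vector which has all $x_j$ with $j\in J$ as zeros, if there is one. It depends only on $S$ and on $(x_j)_{j\in J}$.

Until the end of the proof of Lemma \ref{connect} we fix a sample for which the conclusion of Lemma \ref{small} holds and $\max\Phi\geq B$. Let $S$ maximize $\Phi$. Translating a set of frequencies multiplies $F_{c,S}(x)$ by a unit and does not change $\Phi$, so we can assume that $0\in S$. Write
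\[V:=\mathrm{span}(S),\quad\rho:=\dim(V),\quad n:=n(S),\quad\Delta:=\binom{|S|}2.\]
We have $z(S)\geq B+3|S|$. As $z$ vanishes on one-point sets, $|S|\geq2$ and $\ell(S)\geq1$. Maximality also gives
\begin{equation}\label{proper}
z(S')<z(S)\quad\mbox{for every non-empty }S'\subsetneq S.
\end{equation}

Take a primitive vector attaining $z(S)$, and let $I$ be the set of all $i$ for which $x_i$ is one of its zeros. Let $\mathcal N\subseteq R_n^S$ be the $R_n$-module generated by the rows $(E(\ip{y}{x_i}))_{y\in S}$ with $i\in I$. Its preimage in $\F_p[\lambda]^S$ is free of rank $|S|$, so $\dim(\mathcal N/\lambda\mathcal N)\leq|S|$. By Nakayama's lemma, $\mathcal N$ is generated by the rows indexed by some $J\subseteq I$ with $|J|\leq|S|$. Hence $c:=c(S,J)$ exists and has all $x_i$ with $i\in I$ as zeros. As $|I|=z(S)$, no $x_i$ with $i\notin I$ is a zero of $c$.

Let $I':=I\setminus J$, $k_i:=k_c(x_i)$ and
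\begin{equation}\label{defg}
g:=\sum_{i\notin J}k_i=\sum_{i\in I'}k_i\geq|I'|\geq B.
\end{equation}
By Lemma \ref{structure}, for each $i\in I'$ there is a subspace $K_i$ with $\dim(K_i)\leq k_i$ such that
\begin{equation}\label{classes}
F_{c,Q}(x_i)\equiv0\bmod\lambda^{n-\Delta}\quad\mbox{if $Q$ is a union of $K_i$-classes of $S$.}
\end{equation}
Replacing $K_i$ by $K_i\cap V$ does not change the classes, so we can assume that $K_i\leq V$.

\begin{lemma}\label{gain}
We have $g\geq(1-\delta)\mu\rho$.
\end{lemma}

\begin{proof}
Choose $W\leq V$ maximizing
\[\psi(W):=\sum_{i\in I'}\dim(K_i\cap W)-\mu\dim(W).\]
From $\psi(W)\geq\psi(0)=0$ we get $g\geq\mu\dim(W)$. So it is enough to derive a contradiction from $\dim(W)\leq(1-\delta)\rho$.

Under this assumption each $W$-class $S_a$ of $S$ is a proper subset of $S$ and satisfies $\ell(S_a)\leq\ell(S)-1$. Hence
\[\sum_an(S_a)\leq L\,\ell(S)\,|S|^2\leq n-\Delta.\]
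Let $v_a:=\min_{y\in S_a}v(c_y)$, and let $w$ be the least non-negative integer which lies in none of the intervals $[v_a,v_a+n(S_a))$. Then $w\leq n-\Delta$. Number the classes so that $S_1,\ldots,S_M$ are those with $v_a\leq w$. As $c$ is primitive, $M\geq1$. By the choice of $w$,
\[v_a+n(S_a)\leq w\quad\mbox{for }a\leq M,\]
while $c_y\equiv0\bmod\lambda^w$ for $y$ in all other classes. Remark \ref{restrict} gives
\begin{equation}\label{piece}
z(S_a)\geq|\{i:F_{c,S_a}(x_i)\equiv0\bmod\lambda^w\}|\quad\mbox{for }a\leq M.
\end{equation}
If $M=1$, the set on the right contains $I$, which contradicts \eqref{proper}. So $M\geq2$.

Let $\overline K_i:=(K_i+W)/W$. For $W\leq W'\leq V$ the modular law gives
\[\dim(\overline K_i\cap(W'/W))=\dim(K_i\cap W')-\dim(K_i\cap W).\]
As $\psi(W')\leq\psi(W)$, the subspaces $\overline K_i$ of $V/W$, $i\in I'$, satisfy the assumption of Lemma \ref{bl}. Apply that lemma to the $M$ points of $V/W$ given by $S_1,\ldots,S_M$. If $d_a$ is the number of $i\in I'$ such that $S_a+W+K_i$ meets another of these $M$ classes, we obtain
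\begin{equation}\label{upperd}
\sum_{a=1}^Md_a\leq\mu M\log(M).
\end{equation}

Let $a\leq M$ and let $i\in I'$ be an index not counted by $d_a$. The set $S\cap(S_a+W+K_i)$ is a union of $K_i$-classes. It consists of $S_a$ and of points $y$ with $c_y\equiv0\bmod\lambda^w$. So \eqref{classes} shows that $F_{c,S_a}(x_i)\equiv0\bmod\lambda^w$. By \eqref{piece},
\[z(S_a)\geq|I'|-d_a\geq z(S)-|S|-d_a.\]
Together with $\Phi(S_a)\leq\Phi(S)$ this gives
\[d_a\geq\mu\log(|S|/|S_a|)+2|S|-3|S_a|.\]
We sum over $a\leq M$. As $\sum_a|S_a|\leq|S|$ and the logarithm is concave,
\[\sum_{a=1}^Md_a\geq\mu M\log(M)+(2M-3)|S|.\]
Since $M\geq2$, this contradicts \eqref{upperd}.
\end{proof}

The previous lemma will pay for the choice of $V$. Describing every point of $S$ by its coordinates in $V$ would still cost too much, and would lead to the bound $O((r+T)\log(T))$. We will instead reach most points of $S$ through a few of the subspaces $K_i$.

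\begin{defi}
For $1\leq d\leq\min\{r,T\}$ and real $k\geq0$ let $\mathcal S(d,k)$ be the family of all sets $A\subseteq\F_p^r$ with $0\in A$, $|A|\leq T$ and $\dim(A)=d$ which have the following property. There are $2L$ subspaces of $\mathrm{span}(A)$, not necessarily distinct and each of dimension at most $k$, such that the graph joining two points of $A$ whenever their difference lies in one of these subspaces has at most $3T/L$ connected components.
\end{defi}

\begin{lemma}\label{connect}
We have $S\in\mathcal S(\rho,2g/B)$.
\end{lemma}

\begin{proof}
Let $D:=\{y\in S:v(c_y)\geq n-|S|^2\}$. We first show that $|D|<|S|/L$. As $n\geq2|S|^2$, the restriction of $c$ to $S':=S\setminus D$ is primitive. If $|D|\geq|S|/L$, then
\[n(S')\leq(1-1/L)n\leq n-|S|^2.\]
The terms indexed by $D$ then vanish modulo $\lambda^{n(S')}$. So $z(S')\geq z(S)$, which contradicts \eqref{proper}.

Call a non-empty set $Q\subseteq S$ \emph{thin} if $|Q|<L$ and $Q\cap D=\emptyset$. For such a set
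\[\min_{y\in Q}v(c_y)+|Q|\leq n-|S|^2+|S|\leq n-\Delta.\]
By \eqref{classes}, Remark \ref{restrict} and Lemma \ref{small}, a thin set is a union of $K_i$-classes for fewer than $B/4$ indices $i\in I'$. On the other hand, by \eqref{defg} the set $I'':=\{i\in I':k_i\leq2g/B\}$ has at least $B/2$ elements.

Start with the graph on $S$ without edges. In each step we choose an index $i\in I''$ and join all points whose difference lies in $K_i$. Suppose that there are $q$ thin components before a step. By averaging over $I''$ we can choose $i$ such that at least $q/2$ of them are not unions of $K_i$-classes. Each of these merges with another component. A thin component of the new graph is a union of thin components of the old one. So at most $3q/4$ thin components remain.

After $2L$ steps there are at most $(3/4)^{2L}T\leq T/L$ thin components. Every other component has at least $L$ points or meets $D$, and there are at most $T/L$ components of each of these two kinds.
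\end{proof}

\begin{lemma}\label{count}
Let $g\geq B$ and let $1\leq d\leq\min\{r,T\}$ satisfy $(1-\delta)\mu d\leq g$. Then
\[|\mathcal S(d,2g/B)|\leq p^{(\eta-4\delta)g}.\]
\end{lemma}

\begin{proof}
Let $k:=2g/B$. For $A\in\mathcal S(d,k)$ there are at most $p^{rd}$ choices for the span, and then at most $p^{2Ldk}$ choices for the $2L$ subspaces. There are at most $T^2\leq p$ choices for $|A|$ and the number of components. Choosing one point in each component gives at most $p^{3Td/L}$ possibilities.

The remaining points, at most $T-1$ in number, can be ordered so that each differs from an earlier point by a vector in one of the subspaces. By \eqref{large} and $L\leq T$, there are at most $2LTp^k\leq p^{k+1}$ choices for each of them. Altogether
\[\log_p|\mathcal S(d,k)|\leq(r+3T/L)d+(2Ld+T)k+T.\]
By the definition of $\mu$, the first term is at most $(\eta-11\delta)g$. By \eqref{budget} we have $Ld\leq\delta^2r\log(T)+T\leq\delta B$ and $T\leq\delta B$. So the second term is at most $6\delta g$ and the third at most $\delta g$.
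\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Fix a set $S$ of frequencies, a set $J\subseteq\{1,\ldots,m\}$ and an integer $g$, none of them depending on the sample. Let $\mathcal E(S,J,g)$ be the event that $c=c(S,J)$ exists and $\sum_{i\notin J}k_c(x_i)\geq g$.

Condition on $(x_j)_{j\in J}$. This determines $c$, and the other points remain independent and uniform. By Lemma \ref{structure}(ii) and \eqref{large}, for $i\notin J$,
\[\mathbb E\,p^{\gamma k_c(x_i)}\leq1+\sum_{k\geq1}(n(S)p^{\gamma-1})^k\leq2.\]
By Markov's inequality $\mathcal E(S,J,g)$ has probability at most $2^mp^{-\gamma g}$.

Suppose that the conclusion of Lemma \ref{small} holds and that $\max\Phi\geq B$. By \eqref{defg} and Lemmas \ref{gain} and \ref{connect}, the event $\mathcal E(S,J,g)$ then occurs for some $J$, some integer $g\geq B$, some $\rho$ with $(1-\delta)\mu\rho\leq g$ and some $S\in\mathcal S(\rho,2g/B)$. These families do not depend on the sample. By Lemma \ref{count}, \eqref{budget} and \eqref{large}, the probability of this is at most
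\[\sum_{g\geq B}T4^mp^{(\eta-4\delta-\gamma)g}\leq\sum_{g\geq B}p^{-2\delta g}\leq2p^{-2\delta B}\leq2p^{-2T}.\]
Including the exceptional event of Lemma \ref{small}, we find that $\Phi(S)<B$ for all $S$ with probability at least $1-3p^{-2T}\geq1-p^{-T}$.

In this case let $f\neq0$ be $T$-sparse and let $S$ be its set of frequencies. By Lemma \ref{reduce},
\[|\{i:f(x_i)=0\}|\leq z(S)<\mu\log(T)+3T+B.\]
As $\log(T)/L\leq\delta^{-2}$, the right hand side is at most
\[\frac{r\log(T)+3T/\delta^2}{(1-\delta)(\eta-11\delta)}+3T+\delta m+\delta r\log(T)+\frac T\delta.\]
The theorem now follows from \eqref{delta}, since $1/\eta=\alpha/(\alpha-2)$ and $\delta\leq\epsilon$.
\end{proof}

\section{Remarks on smaller primes}

Some assumption relating $p$ and $t$ is necessary. The indicator function of an affine hyperplane is $p$-sparse. So for $p\leq2t$ a universal sampling set has to meet every affine hyperplane. By a theorem of Jamison \cite{jam} and of Brouwer and Schrijver \cite{bs}, such a set has at least $r(p-1)+1$ points. For $t\leq p\leq2t$ it follows that $U(p,r,t)=\Omega(rt)$. Theorem \ref{t1} shows that the order has dropped to $t+r\log(2t)$ by the time $p$ reaches $Ct^{2+\epsilon}$. We have not determined where between these two ranges the change occurs. The exponent $2$ comes from the loss $\binom{|S|}2$ in Lemma \ref{structure}(i).

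\section{Further remarks}

Theorem \ref{t1} can be read as a version of Chebotarev's theorem in dimension $r$. For $p\geq Ct^{2+\epsilon}$ there are $O(t+r\log(2t))$ rows of the character table of $\F_p^r$ on which any $2t$ columns are linearly independent, and this number of rows is optimal up to a constant factor.

The theorem also separates exact from stable reconstruction. For $r=t$ and $p$ of order $t^3$, exact reconstruction needs $\Theta(t\log(t))$ samples. An $\ell^1$ error bound as in \cite{mor} needs $\Omega(t^2\log(t))$ samples, even if arbitrary linear measurements are allowed \cite[Chapter 11]{fr}.

We do not know explicit sets of the optimal size. We also do not know whether the same bound holds, uniformly in $a$, for the groups $(\Z/p^a\Z)^r$ discussed in \cite{mor}.

\end{document}
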